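\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\lb}{[\![}
\newcommand{\rb}{]\!]}

\title{Good integrators and dominated convergence\\ for gains from large investors' strategies}
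\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a non-linear version of the extension part of the Bichteler--Dellacherie theorem. It applies to the proceeds of a large investor under arbitrary non-anticipative price impact, on a finite horizon and a separable probability space. Call the proceeds \emph{good} if, among sufficiently many perturbations of a bounded continuous finite-variation strategy whose absolute values have bounded sum, one has little effect in probability. We show that this is equivalent to domination by measures on the predictable $\sigma$-field, with a modulus that does not depend on the strategy. Good proceeds have a unique extension to all bounded predictable strategies that obeys dominated convergence. On bounded sets it is continuous for convergence in measure with respect to one predictable increasing process, and liquidation values converge uniformly in time, in probability. For polynomial price impact, the extension exists if and only if bounded positions have proceeds that are bounded in probability. Uniformly differentiable proceeds with bounded derivative are good as well. The main tool is a Kalton--Roberts theorem without subadditivity.

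\medskip
\noindent MSC2020 subject classifications: 60H05, 60G17, 28A12, 91G80, 93E20
\end{abstract}

\section{Introduction}

For a small investor, there is a complete answer to the question of when gains from trade can be extended beyond elementary strategies. By the theorem of Bichteler and Dellacherie \cite{Bic81,DM82}, it is necessary and sufficient that the price be a \emph{good integrator}, meaning that uniformly bounded elementary strategies have gains that are bounded in probability. The gains then extend to all bounded predictable strategies and obey dominated convergence, and the price is a semimartingale.

A large investor moves prices, so her proceeds are a non-linear functional of the whole past of her strategy. Becherer, Bilarev and Frentrup \cite{BBF19} observed that this functional is unambiguous for continuous strategies of finite variation, and proposed to determine it for other strategies by continuity. They carried this out for one asset with a one-dimensional transient impact process, obtaining continuity on c\`adl\`ag strategies in the uniform, $J_1$ and $M_1$ topologies. Ackermann, Kruse and Urusov \cite{AKU24,AKU25} treated linear impact of Obizhaeva--Wang type with stochastic liquidity, for one and for several assets. They extended expected costs to progressively measurable strategies in an $L^2$ metric. Each of these results rests on an explicit formula, in which integration by parts has removed the strategy from the integrator. The non-linear integrals of \cite{CN90,Kun90}, applied to large investors in \cite{BB04}, start from a given family of semimartingales indexed by the current value of the integrand. None of this tells us which property of a price impact model makes an extension possible, or which topology belongs to a model for which no formula is at hand.

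We address both questions for an arbitrary non-anticipative dependence of prices on the strategy. Let $F(\Theta)$ be the terminal proceeds of a bounded continuous strategy $\Theta$ of finite variation. We call $F$ good if
\[
 |\Theta|\le C,\quad \sum_{j=1}^N|H^j|\le C
 \qquad\Longrightarrow\qquad
 \min_{j\le N}\ \EE\big[|F(\Theta+H^j)-F(\Theta)|\wedge1\big]\le\eps ,
\]
for some $N$ depending only on $C$ and $\eps$. Theorem~\ref{thm:main}, our main result, characterizes this condition by domination with measures. It shows that a good model has an intrinsic \emph{clock}, a predictable increasing process $A$. The functional $F$ extends to all bounded predictable strategies, and on bounded sets it is continuous for convergence in $\PP\otimes\mathrm dA$-measure. Although the hypothesis concerns only terminal proceeds, Theorem~\ref{thm:process} yields c\`adl\`ag liquidation values that converge uniformly in time, in probability. Stability in the Skorokhod topologies becomes a question about the jumps of the clock (Corollary~\ref{cor:skorokhod}).

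The condition holds for general reasons in two large classes. Suppose first that the impact is polynomial in the strategy, for instance linear with an arbitrary random kernel. Then goodness, existence of the extension and boundedness in probability are all equivalent (Theorem~\ref{thm:poly}). Without impact this is the classical criterion. Secondly, uniformly differentiable proceeds with bounded derivative are good (Theorem~\ref{thm:smooth}). In these classes, regularity for the uniform norm thus implies continuity for a far weaker convergence.

Our results concern uniformly bounded sequences of strategies and convergence in probability. For general $F$, goodness is the uniform version of a condition that is necessary for dominated convergence; we claim its necessity only for polynomials. The semimartingale conclusion of the classical theorem does not carry over to good models (Example~\ref{ex:nosemi}).

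The difficulty is that the effect of a perturbation depends on the strategy being perturbed, so two harmless perturbations need not be harmless together. Kalton and Roberts \cite{KR83} proved that a uniformly exhaustive \emph{subadditive} set function is controlled by a finitely additive measure, and Talagrand \cite{Tal08} showed that uniformity is essential there. We prove a substitute for subadditivity (Lemma~\ref{lem:union}) and then use their concentrator argument, in the form presented in \cite[\S392]{Fre}. In the language of Boolean functions, we bound fractional block sensitivity in terms of block sensitivity. Such bounds are known when every change of value counts; see \cite{Nis91} and \cite[Lemma~3.2]{KLMY21}. We need them for metric values, with no rate assumed. The deterministic predecessors of Section~\ref{sec:criteria} are the theorems on weak sequential continuity of polynomials \cite{Pel63} and of uniformly differentiable functions \cite{Haj98,CHL13} on $c_0$ and $C(K)$.

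Section~\ref{sec:model} introduces the setting. Section~\ref{sec:continuity} contains the extension and stability theorems, and Section~\ref{sec:criteria} the two criteria. Examples follow in Section~\ref{sec:examples}. The combinatorial results are proved in the appendix, which is independent of the other sections.

\section{A model for general price impact}\label{sec:model}

Fix $T<\infty$ and a filtered probability space $(\Omega,\F_T,(\F_t)_{t\le T},\PP)$ with the usual conditions. We assume that $\F_T$ is countably generated up to null sets. Let $|\cdot|$ denote the maximum norm. Put $\|X\|_0:=\EE[|X|\wedge1]$ for random variables and $\|X\|_{\rm ucp}:=\|\sup_t|X_t|\,\|_0$ for processes. Inequalities between processes are pointwise on $\Omega\times[0,T]$, and $[n]:=\{1,\dots,n\}$.

Let $\B$ be the space of bounded predictable $\RR^d$-valued processes, and let $\A\subset\B$ consist of those with continuous paths of finite variation. A subscript $C$ indicates the constraint $|\Theta|\le C$. We read $\Theta_t$ as the position in $d$ risky assets. Block trades at $0$ and $T$ can be accommodated by enlarging the time interval, as in \cite[Remark~3.6]{BBF19}.

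\begin{definition}
A \emph{price impact model} assigns to each $\Theta\in\A$ an adapted c\`adl\`ag $\RR^d$-valued price $S(\Theta)$ such that, for every $t$, we have $S(\Theta)=S(\Theta')$ on $[0,t]$ almost surely on the event $\{\Theta=\Theta'\text{ on }[0,t]\}$. Its proceeds are
\begin{equation}\label{eq:proceeds}
 L_t(\Theta):=-\int_0^tS_u(\Theta)\cdot\mathrm d\Theta_u,\qquad F(\Theta):=L_T(\Theta).
\end{equation}
\end{definition}

The functional $F\colon\A\to L^0$ is \emph{local}: $F(\Theta)=F(\Theta')$ almost surely on the event that the paths of $\Theta$ and $\Theta'$ coincide. We seek an extension to $\B$ that obeys \emph{dominated convergence}: $F(\Theta^n)\to F(\Theta)$ in probability whenever a uniformly bounded sequence $\Theta^n$ tends to $\Theta$ pointwise.

\begin{definition}\label{def:good}
Let $\D$ be $\A$ or $\B$, and let $\Phi$ map $\D$ into a space with metric $\rho\le1$. We call $\Phi$ \emph{good} if for all $C,\eps>0$ there is $N=N(C,\eps)$ such that
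\[
 \min_{j\le N}\rho\big(\Phi(\Theta+H^j),\Phi(\Theta)\big)\le\eps
 \quad\text{for all }\Theta\in\D_C\text{ and }H^j\in\D\text{ with }\sum_{j=1}^N|H^j|\le C .
\]
A model is good if $F$ is good for $\|\cdot\|_0$.
\end{definition}

Equivalently, in any finite family with $\sum_j|H^j|\le C$, fewer than $N$ members move $\Phi(\Theta)$ by more than $\eps$. For $L^0$-valued maps, goodness is therefore preserved by sums, by composition with Lipschitz functions, by equivalent changes of measure, and by limits that are uniform on every $\A_C$.

If $\sum_{j=1}^\infty|H^j|\le C$, then $H^j\to0$ pointwise, so dominated convergence forces $F(\Theta+H^j)\to F(\Theta)$. Goodness is the uniform form of this necessary condition. Continuity in the topologies of \cite{BBF19} is not a substitute for it.

\begin{example}
Let $d=1$ and $S_t(\Theta)=\max_{u\le t}\Theta_u$. Then $F(\Theta)=\frac12(S_T^2+\Theta_0^2)-S_T\Theta_T$, which is continuous in the uniform, $J_1$ and $M_1$ topologies. Buying one share and selling it again earns $1/2$, however quickly this is done. So dominated convergence fails.
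\end{example}

A \emph{clock} is a finite measure $\mu$ on the predictable $\sigma$-field that vanishes on evanescent sets. Equivalently \cite[Ch.~VI]{DM82},
\[
 \mu(f):=\int f\diff\mu=\EE\int_{[0,T]}f_t\diff A_t
\]
for an integrable, predictable, increasing c\`adl\`ag process $A$ with $A_{0-}=0$.

Let $\mathcal E$ be the space $\A$ for $d=1$. It is an algebra and a vector lattice, contains the constants, and generates the predictable $\sigma$-field. By the monotone class theorem, $\B$ is thus the smallest class that contains $\A$ and is closed under bounded pointwise limits. By truncation, $\A_C$ is dense in $\B_C$ in $L^1(\mu)$ for every clock $\mu$.

\section{Continuity of the proceeds in measure}\label{sec:continuity}

\subsection{Properties of good functionals}

The \emph{total revision} of a finite or infinite sequence of strategies is the process $|\Theta^0|+\sum_{i\ge1}|\Theta^i-\Theta^{i-1}|$. Part (c) of the next lemma is the decisive improvement of Definition~\ref{def:good}: it allows the sum of the perturbations to grow in proportion to their number.

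\begin{lemma}\label{lem:basic}
Let $\Phi$ be good on $\D$, and let $C,\eps>0$. There are $\eta,\gamma>0$ and $M\in\NN$ with the following properties.
\begin{enumerate}
\item[(a)] If $\Theta,\Theta'\in\D_C$ and $|\Theta-\Theta'|\le\eta$, then $\rho(\Phi(\Theta),\Phi(\Theta'))\le\eps$.
\item[(b)] If $\Theta^0,\dots,\Theta^M\in\D$ have total revision at most $C$, then $\rho(\Phi(\Theta^{i-1}),\Phi(\Theta^i))\le\eps$ for some $i$. Consequently, $\Phi$ maps infinite sequences of bounded total revision to Cauchy sequences.
\item[(c)] If $n\in\NN$, $\Theta,H^1,\dots,H^n\in\D_C$ and $\frac1n\sum_i|H^i|\le\gamma$, then $\rho(\Phi(\Theta+H^i),\Phi(\Theta))\le\eps$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\eta=C/N(C,\eps)$ and all $H^j$ equal to $\Theta'-\Theta$.

For (b), apply Lemma~\ref{lem:ramsey}, with $\eps/4$, to the pseudometric on subsets $a\subset[M]$ induced by $a\mapsto\Phi\big(\Theta^0+\sum_{i\in a}(\Theta^i-\Theta^{i-1})\big)$. A sequence that is not Cauchy has a subsequence whose consecutive distances are bounded away from zero. Passing to a subsequence does not increase the total revision, so the last assertion follows.

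For (c), use (a) to choose $\beta>0$ such that elements of $\D_{2C}$ at uniform distance at most $2\beta$ have images at distance at most $\eps/2$. Put $\Gamma:=\beta\mathbb Z^d\cap[-C,C]^d$. Let $\gamma_0$ be the constant of Theorem~\ref{thm:finite} for $\Gamma$, the function $N(4C,\cdot)$ and $\eps/2$, and set $\gamma:=\beta\gamma_0$.

Choose a finite $\beta/2$-net $(v_a)_{a\in I}$ inside the range of $H=(H^1,\dots,H^n)$. Define
\[
 \psi_a:=\frac{(\beta-|H-v_a|)^+}{\sum_{b\in I}(\beta-|H-v_b|)^+},
 \qquad
 \Theta[w]:=\Theta+\sum_{a\in I}w(a)\psi_a\in\D_{2C}\quad(w\in\Gamma^I).
\]
If no $a\in I$ lies in more than two of the sets $\{w_j\ne w\}$, then $\sum_j|\Theta[w_j]-\Theta[w]|\le4C$. So the pseudometric on $\Gamma^I$ induced by $w\mapsto\Phi(\Theta[w])$ is $N(4C,\cdot)$-insensitive in the sense of the appendix.

Let $y_i(a)\in\Gamma$ be the $i$-th component $v_a^i\in\RR^d$ of $v_a$, rounded coordinatewise towards zero. If $y_i(a)\neq0$ then $|v_a^i|\ge\beta$, and for fixed $a$ this holds for at most $\gamma_0n$ indices $i$. Theorem~\ref{thm:finite} gives an $i$ with $\rho(\Phi(\Theta[y_i]),\Phi(\Theta))\le\eps/2$. Since $|\Theta[y_i]-\Theta-H^i|\le2\beta$, this $i$ has the required property.
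\end{proof}

\subsection{Main extension and stability results}

\begin{theorem}\label{thm:main}
For a local functional $F\colon\A\to L^0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is good.
\item[(ii)] For all $C,\eps>0$ there is $\delta>0$ such that every $\Theta\in\A_C$ admits a clock $\mu_\Theta$ of mass at most one with
\[
 \|F(\Theta+H)-F(\Theta)\|_0\le\eps\qquad\text{for all }H\in\A_C\text{ with }\mu_\Theta(|H|)\le\delta .
\]
\end{enumerate}
If they hold, there are a single clock $\mu$ and a good extension $F\colon\B\to L^0$ such that, for every $C$,
\begin{equation}\label{eq:clock}
 \Theta^n,\Theta\in\B_C,\quad\mu(|\Theta^n-\Theta|)\to0
 \qquad\Longrightarrow\qquad F(\Theta^n)\to F(\Theta)\ \text{ in probability}.
\end{equation}
This extension obeys dominated convergence, and it is the only one that does.
\end{theorem}

We call any $\mu$ that satisfies \eqref{eq:clock} a \emph{clock for} $F$.

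\begin{proof}
If $\sum_{j\le N}|H^j|\le C$, then $\mu_\Theta(|H^j|)\le C/N$ for some $j$. Hence (ii) implies (i). From now on assume (i).

\emph{Step 1: proof of (ii).} Take $\gamma$ from Lemma~\ref{lem:basic}(c) and fix $\Theta\in\A_C$. Equip $\mathcal E$ with the seminorm $p(f):=\EE[\sup_t|f_t|]$. Let $\mathcal K\subset\mathcal E$ be the convex hull of
\[
 \big\{|H| : H\in\A_C,\ \|F(\Theta+H)-F(\Theta)\|_0>2\eps\big\}.
\]
Consider an average $f=\frac1n\sum_i|H^i|$ of elements of this set, repetitions allowed. Lemma~\ref{lem:basic}(c) applies to $\tilde H^i:=\gamma H^i/(f\vee\gamma)$, so $\|F(\Theta+\tilde H^i)-F(\Theta)\|_0\le\eps$ for some $i$. By locality,
\[
 \eps<\|F(\Theta+H^i)-F(\Theta+\tilde H^i)\|_0\le\PP[\sup\nolimits_tf_t>\gamma].
\]
Thus $p(f)\ge\gamma\eps$. Such averages are dense in $\mathcal K$, so $p\ge\gamma\eps$ on $\mathcal K$.

By the Hahn--Banach theorem there is a linear functional $\ell$ on $\mathcal E$ with $|\ell|\le p$ and $\ell\ge\gamma\eps$ on $\mathcal K$; if $\mathcal K$ is empty, take $\ell=0$. Its positive part, given by $\ell^+(f)=\sup\{\ell(g):0\le g\le f\}$ for $f\ge0$, is a positive linear functional with $\ell\le\ell^+\le p$ on the positive cone. If $f_n\downarrow0$ pointwise, then $p(f_n)\to0$ by Dini's theorem. The Daniell--Stone theorem therefore represents $\ell^+$ by a measure $\mu_\Theta$ of mass at most one on the predictable $\sigma$-field. For a null set $E$, the process $\one_{E\times[0,T]}$ lies in $\mathcal E$ and has seminorm zero, so $\mu_\Theta$ is a clock. This proves (ii) for $2\eps$, with $\delta=\gamma\eps/2$.

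\emph{Step 2: one clock for all of $\A$.} Let $\Theta,\Theta'\in\A_C$ and $H=\Theta'-\Theta$, and take $\eta$ from Lemma~\ref{lem:basic}(a). Comparing both strategies with $\Theta+\eta H/(|H|\vee\eta)$ and using locality, we get
\[
 \|F(\Theta')-F(\Theta)\|_0\le\eps+\PP[\sup\nolimits_t|H_t|>\eta].
\]
So $F$ is uniformly continuous on each $\A_C$ for $\|\cdot\|_{\rm ucp}$. By the assumption on $\F_T$, each $\A_C$ has a countable ucp-dense subset $Z_C$. Enumerate as $\mu_1,\mu_2,\dots$ the clocks that (ii) provides for $C\in\NN$, $1/\eps\in\NN$ and $\Theta\in Z_C$, and put $\mu:=\sum_l2^{-l}\mu_l$.

If $H^n\in\A_C$ and $\mu(|H^n|)\to0$, then $F(\Theta+H^n)\to F(\Theta)$ for all $\Theta\in Z_C$. By uniform ucp-continuity on $\A_{2C}$, the same holds for all $\Theta\in\A_C$. Hence $F$ is $L^1(\mu)$-continuous on each $\A_C$.

\emph{Step 3: Cauchy sequences.} The continuity just obtained need not be uniform (Example~\ref{ex:nonuniform}), so the extension needs a further argument. Suppose that $(\Theta^n)\subset\A_C$ is Cauchy in $L^1(\mu)$ while $(F(\Theta^n))$ is not Cauchy. Then there is $\eps>0$ such that each term $F(\Theta^n)$ is at distance more than $3\eps$ from arbitrarily late terms. We can thus choose inductively a subsequence $W^0,W^1,\dots$ and numbers $\delta_i>0$ such that
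\begin{gather*}
 \|F(W^{i+1})-F(W^i)\|_0>3\eps,\qquad \sum_{k>i}\mu(|W^{k+1}-W^k|)\le\delta_i,\\
 \|F(W)-F(W^i)\|_0\le\eps\quad\text{for all }W\in\A_C\text{ with }\mu(|W-W^i|)\le C\delta_i .
\end{gather*}
Here $\delta_i$ is supplied by Step~2 once $W^i$ is chosen, and the later terms are taken sufficiently close to the $L^1(\mu)$-limit. For $M\in\NN$ and $0\le i\le M$, put
\[
 U^i:=\sum_{i<k<M}|W^{k+1}-W^k|,\qquad c^i:=(1-U^i)^+,\qquad V^i:=c^iW^i\in\A_C .
\]
Since $|V^i-W^i|\le CU^i$, we have $\|F(V^{i+1})-F(V^i)\|_0>\eps$ for all $i<M$. On the other hand, $c^i$ increases with $i$, and
\[
 V^{i+1}-V^i=c^i(W^{i+1}-W^i)+(c^{i+1}-c^i)W^{i+1}.
\]
At a given $(\omega,t)$, let $i_0$ be the first index with $c^{i_0}>0$. The norms of the first summands add up to at most $2C+U^{i_0}\le2C+1$, and those of the second to at most $C$. So the total revision of $(V^i)$ is at most $4C+1$, whatever $M$ is. This contradicts Lemma~\ref{lem:basic}(b).

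\emph{Step 4: the extension.} By Step~3 and completeness of $L^0$, the functional $F$ extends continuously from $\A_C$ to its $L^1(\mu)$-closure $\B_C$, consistently in $C$. This gives \eqref{eq:clock} and dominated convergence. Two extensions that obey dominated convergence agree on a class that contains $\A$ and is closed under bounded pointwise limits, hence on $\B$.

Finally, let $\Theta\in\B_C$ and $\sum_{j\le N}|H^j|\le C$. Approximate these processes in $L^1(\mu)$ from $\A_C$, and multiply the approximations $H^{j,n}$ by $C/(C\vee\sum_j|H^{j,n}|)$ to restore the constraint. Passing to the limit shows that the extension is good, with the same $N(C,\eps)$.
\end{proof}

\begin{remark}
In a good model, $F(\Theta)$ is asymptotically realizable for every $\Theta\in\B$, in the sense of being a limit of proceeds \eqref{eq:proceeds} of continuous strategies. All bounded approximations in $\mu$-measure give the same limit. So the investor cannot change her liquidity costs by her choice of approximation, in contrast to the situation in \cite[Example~3.2]{BBF19}.
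\end{remark}

We turn to processes. For $\Theta\in\B$, a stopping time $\tau\le T$ and a bounded $\F_\tau$-measurable vector $Y$, put
\[
 \Theta\oplus_\tau Y:=\Theta\one_{\lb0,\tau\rb}+Y\one_{\rb\tau,T\rb}.
\]
For $\tau<T$, the proceeds $F(\Theta\oplus_\tau0)$ are the liquidation value of $\Theta$ at time $\tau$.

\begin{theorem}\label{thm:process}
Consider a good model and a clock $\mu$ for $F$. For every $\Theta\in\B$ there is an adapted process $t\mapsto\Lambda_t(\Theta,\cdot)\in C(\RR^d)$, c\`adl\`ag for locally uniform convergence, such that
\begin{equation}\label{eq:field}
 \Lambda_\tau(\Theta,Y)=F(\Theta\oplus_\tau Y)\quad\text{a.s., for all $\tau$ and $Y$ as above.}
\end{equation}
If $\Theta^n,\Theta\in\B_C$ and $\mu(|\Theta^n-\Theta|)\to0$, then for every $R$
\begin{equation}\label{eq:ucp}
 \sup_{t\le T}\ \sup_{|y|\le R}\big|\Lambda_t(\Theta^n,y)-\Lambda_t(\Theta,y)\big|\to0\quad\text{in probability}.
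\end{equation}
The process $L_t(\Theta):=\Lambda_t(\Theta,\Theta_t)$ agrees with \eqref{eq:proceeds} for $\Theta\in\A$.
\end{theorem}

\begin{proof}
Throughout, $\eps\in(0,1)$.

\emph{Step 1: construction.} Let $\chi^n_\tau:=n(\cdot-\tau)^+\wedge1$, and let $\Theta^n\in\A_C$ tend to $\Theta\in\B_C$ in $L^1(\mu)$. The strategies $\Theta^n+(Y-\Theta^n)\chi^n_\tau\in\A$ tend to $\Theta\oplus_\tau Y$ and are constant after $\tau+1/n$. It follows that $V_t(y):=F(\Theta\oplus_ty)$ is $\F_t$-measurable. It also follows that $F(\Theta\oplus_\tau Y)=V_t(y)$ a.s.\ on $\{\tau=t,\,Y=y\}$. Hence $F(\Theta\oplus_\tau Y)=V_\tau(Y)$ if $\tau$ and $Y$ take finitely many values.

Restrict $t$ to a countable dense set containing $0$ and $T$, and $y$ to rational vectors. By Lemma~\ref{lem:basic}(a) there is $\eta>0$, independent of $\Theta\in\B_C$ and $\tau$, such that $\|V_\tau(Y)-V_\tau(Y')\|_0\le\eps^2$ if $|Y|,|Y'|\le R$ and $|Y-Y'|\le\eta$. Given finitely many times and pairs $(y,y')$, stop when some pair first satisfies $|V_t(y)-V_t(y')|>\eps$, and let $(Y,Y')$ be that pair. Exhausting all times and pairs gives
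\begin{equation}\label{eq:equi}
 \PP\Big[\sup_t\ \sup_{|y|,|y'|\le R,\ |y-y'|\le\eta}|V_t(y)-V_t(y')|>\eps\Big]\le\eps .
\end{equation}

Next fix $y$ and $\kappa>0$. On a finite time grid, let $\sigma_0=0$, and let $\sigma_i$ be the first time after $\sigma_{i-1}$ at which $V(y)$ differs from $V_{\sigma_{i-1}}(y)$ by more than $\eps/2$, or $T$ if there is none. The strategies $\Theta\oplus_{\sigma_i}y$ have total revision at most $2(C+|y|)$. Lemma~\ref{lem:basic}(b), with tolerance $\eps\kappa/2$, gives an $M$, independent of the grid and of $\Theta\in\B_C$, such that $M$ such moves occur with probability at most $\kappa$. Therefore
\begin{equation}\label{eq:osc}
 \PP\big[V(y)\text{ has $M$ increments of size $>\eps$ over non-overlapping intervals}\big]\le\kappa .
\end{equation}

By \eqref{eq:equi} and \eqref{eq:osc}, almost surely the $V_t$ extend to a locally equicontinuous family in $C(\RR^d)$ that has one-sided limits in $t$. Let $\Lambda_t$ be the right limit for $t<T$, and let $\Lambda_T:=V_T$. To obtain \eqref{eq:field}, approximate $\tau$ from above, strictly on $\{\tau<T\}$, by finitely valued stopping times, approximate $Y$ by finitely valued rational vectors, and use dominated convergence. The bounds \eqref{eq:equi} and \eqref{eq:osc} carry over to $\Lambda$. For $\Theta\in\A$ we have $\Lambda_t(\Theta,\Theta_t)=F(\Theta_{\cdot\wedge t})=L_t(\Theta)$.

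\emph{Step 2: the map $\Phi(\Theta):=\Lambda(\Theta,y)$ is good for $\|\cdot\|_{\rm ucp}$.} Let $\Theta\in\B_C$ and $\sum_{j\le N}|H^j|\le C$. For $a\subset[N]$ put $X^a:=\Phi(\Theta+\sum_{j\in a}H^j)-\Phi(\Theta)$. We suppose that $\|X^{\{j\}}\|_{\rm ucp}>6\eps$ for all $j$, and bound $N$. There are stopping times $\tau_j$ with $\PP[|X^{\{j\}}_{\tau_j}|\ge3\eps]\ge3\eps$.

Let $a$ now be a random set, independent of $\F_T$, that contains each index independently with probability $1/q$. If $q\in\NN$ is large, depending only on $C,y,\eps$ and the model, then for all $j$
\begin{equation}\label{eq:sparse}
 \PP\big[|X^a_{\tau_j}|>\eps\big]\le\eps/2,\qquad
 \PP\big[|X^{a\cup\{j\}}_{\tau_j}-X^{\{j\}}_{\tau_j}|>\eps\big]\le\eps/2 .
\end{equation}
Indeed, colour the indices independently and uniformly with $q$ colours, so that each colour class has the law of $a$. By \eqref{eq:field} and goodness of $F$ on $\B$, fewer than $N_0:=N(2C+|y|,\eps^2/4)$ classes $b$ have $\|X^b_{\tau_j}\|_0>\eps^2/4$. So $q\ge4N_0/\eps^2$ gives the first bound. The second follows in the same way, starting from $\Theta+H^j$ and colouring $[N]\setminus\{j\}$.

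The law of $a$ given $j\in a$ is that of $a\cup\{j\}$. Hence \eqref{eq:sparse} yields
\begin{equation}\label{eq:counts}
 \EE\Big[\frac qN\#\{j\in a:|X^a_{\tau_j}|\ge2\eps\}\Big]\ge\frac{5\eps}2,
 \qquad
 \EE\Big[\frac1N\#\{j\le N:|X^a_{\tau_j}|>\eps\}\Big]\le\frac\eps2 .
\end{equation}
Let $G$ be the union of those connected components of $\{t:|X^a_t|>\eps\}$ that meet $\{t:|X^a_t|\ge2\eps\}$. Between two of them, $X^a$ has an increment of size at least $\eps$. By \eqref{eq:osc} there is an $M$, independent of $N$ and the strategies, such that $G$ consists of at most $M$ intervals outside an event of probability $\eps/(2q)$. Put
\[
 \Delta:=\sup_{K\text{ interval}}\Big|\frac1N\sum_{j:\,\tau_j\in K}\big(q\one_{\{j\in a\}}-1\big)\Big| .
\]
Conditionally on $\F_T$, order the indices according to $\tau_j$. Doob's inequality then gives $\EE[\Delta]\le4\sqrt{q/N}$. Off the exceptional event, the first random variable in \eqref{eq:counts} exceeds the second by at most $M\Delta$. On that event it is at most $q$. So $5\eps/2\le\eps+4M\sqrt{q/N}$, which bounds $N$.

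\emph{Step 3: convergence.} By \eqref{eq:equi}, it suffices to prove \eqref{eq:ucp} for one fixed $y$. Suppose that $H^n:=\Theta^n-\Theta$ satisfies $\|\Phi(\Theta+H^n)-\Phi(\Theta)\|_{\rm ucp}>3\eps$ along a subsequence. By Step~2 and Lemma~\ref{lem:basic}(a), the distance remains above $2\eps$ if we replace $H^n$ by $H^n\one_{B_n}$, where $B_n:=\{|H^n|>\eta\}$ and $\eta$ is small. We may assume $\sum_n\mu(B_n)<\infty$. Put $U_m:=\bigcup_{n\ge m}B_n$.

For fixed $n$, the sequence $(\Theta+H^n\one_{B_n\setminus U_m})_m$ has bounded total revision, so its image under $\Phi$ converges in ucp. By \eqref{eq:clock} and \eqref{eq:field} at fixed times, the limit is $\Phi(\Theta+H^n\one_{B_n})$. We can therefore choose $n_1<n_2<\dots$ such that each perturbation $H^{n_j}\one_{B_{n_j}\setminus U_{n_{j+1}}}$ moves $\Phi(\Theta)$ by more than $\eps$. These perturbations have disjoint supports, contradicting Step~2.
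\end{proof}

\subsection{Connection to the Skorokhod topologies}

In this subsection, strategies are predictable, c\`adl\`ag and, as in \cite{BBF19,Sko56}, left-continuous at $T$. Continuity refers to convergence in probability along uniformly bounded sequences. An \emph{interior time} is a predictable time with values in $(0,T)\cup\{\infty\}$.

\begin{corollary}\label{cor:skorokhod}
In a good model, $\Theta\mapsto L(\Theta)$ is continuous for the uniform topology. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] $F(\Theta+H\one_{\lb\sigma\rb})=F(\Theta)$ for all $\Theta,H\in\B$ and all interior times $\sigma$.
\item[(b)] $F$ has a clock whose increasing process $A$ is continuous on $(0,T)$.
\item[(c)] $F$ is continuous for the $M_1$ topology.
\item[(d)] $F$ is continuous for the $J_1$ topology.
\item[(e)] $L$ is continuous from $J_1$ to $J_1$.
\end{enumerate}
If $d=1$ and prices are non-negative, these are also equivalent to continuity of $L$ from $M_1$ to $M_1$.
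\end{corollary}

\begin{proof}
We pass freely to almost surely convergent subsequences. Whenever $\mu(|\Theta^n-\Theta|)\to0$, Theorem~\ref{thm:process} gives
\begin{equation}\label{eq:freeze}
 \sup_t\big|L_t(\Theta^n)-\Lambda_t(\Theta,\Theta^n_t)\big|\to0 .
\end{equation}
This proves the first assertion. Each of (c) and (e) implies (d), and continuity of $L$ in $M_1$ implies (c).

(d)$\Rightarrow$(a). Put $\sigma_k:=\sigma+(T-\sigma)/(k+1)$ on $\{\sigma<\infty\}$ and $\sigma_k:=\infty$ otherwise; these times are predictable. Let $\Theta,H\in\A$. As $n\to\infty$, the strategies $\Theta+H\one_{\lb\sigma_n,\sigma_k\lb}$ converge to $\Theta+H\one_{\lb\sigma,\sigma_k\lb}$ in $J_1$, and to $\Theta+H\one_{\rb\sigma,\sigma_k\lb}$ pointwise. So these two limits have the same proceeds. Let $k\to\infty$, and then pass to $\Theta,H\in\B$ by \eqref{eq:clock}.

(a)$\Rightarrow$(b). Take a clock $\mu$ for $F$. The set $J$ of jumps of $A$ in $(0,T)$ is a countable union of graphs of interior times. By (a) and dominated convergence, $F(\Theta)=F(\Theta\one_{J^c})$. Hence $\one_{J^c}\mu$ is a clock for $F$.

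Now assume (b). Convergence in $J_1$ or $M_1$ implies locally uniform convergence at the continuity points of the limit, which include $0$ and $T$. It therefore implies convergence in $L^1(\mu)$. This gives (c) and \eqref{eq:freeze}.

If $\sigma_k$ announces an interior time $\sigma$, then $\Theta\oplus_{\sigma_k\wedge T}y\to\Theta\oplus_{\sigma\wedge T}y$ off the $\mu$-null set $\lb\sigma\rb$. So $\Lambda(\Theta,\cdot)$ does not jump at $\sigma$, and it has no jump in common with $\Theta$. By dominated convergence, $L(\Theta^n)$ and $L(\Theta)$ are left-continuous at $T$.

We use the following criterion \cite[Sect.~2]{Sko56}; see also \cite[Thm.~12.5.1]{Whi02}. Paths $z_n$ converge to $z$ in $J_1$ if and only if they converge on a dense set containing $0$ and $T$, and
\[
 w\big(z_n(t^1_n),z_n(t^2_n),z_n(t^3_n)\big)\to0
\]
whenever $t_n^1<t_n^2<t_n^3$ have a common limit $t$. Here $w(a,b,c)=|b-a|\wedge|c-b|$. For $M_1$, one takes instead the distance from $b$ to the segment $[a,c]$.

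Apply this to $z_n=L(\Theta^n)$ and $z=L(\Theta)$. Pointwise convergence at continuity points of $\Theta$ follows from \eqref{eq:freeze}. If $\Theta$ is continuous at $t$, then $z_n(t_n^i)-z(t_n^i)\to0$, and $w\to0$ because $z$ is c\`adl\`ag. If $\Theta$ jumps at $t$, then $\Lambda(\Theta,\cdot)$ is continuous at $t$, so $z_n(t^i_n)=\Lambda_t(\Theta,\Theta^n_{t_n^i})+o(1)$. For bounded triples, continuous maps preserve the property $w\to0$ in the $J_1$ case, which proves (e). In the $M_1$ case, continuous monotone maps preserve it.

It remains to check that $\Lambda_t(\Theta,\cdot)$ is non-increasing if $d=1$ and $S\ge0$. Let $\Theta\in\A$, $t<T$ and $y<y'$. Adding $(y'-y)\chi^n_{t+1/n}$ to the strategy $\Theta+(y-\Theta)\chi^n_t$ appends a purchase after all other trading has ended. This cannot increase the proceeds. Let $n\to\infty$, and pass to $\Theta\in\B$ by \eqref{eq:clock}.
\end{proof}

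\section{Polynomial and smooth price impact}\label{sec:criteria}

We call $F$ \emph{polynomial} if $F(\Theta)=\sum_{r=0}^kB_r(\Theta,\dots,\Theta)$ for some $k\ge1$ and symmetric $r$-linear maps $B_r\colon\A^r\to L^0$. No continuity of the $B_r$ is assumed. Examples are all models of the form
\[
 S_t(\Theta)=\bar S_t+\int_0^tK(\omega,t,u)\diff\Theta_u ,
\]
and those with finitely many further terms of a Volterra series.

\begin{theorem}\label{thm:poly}
For a local polynomial functional $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\{F(\Theta):\Theta\in\A_1\}$ is bounded in probability.
\item[(b)] $F(\Theta^n)\to F(0)$ in probability whenever $\Theta^n\in\A$ tends to $0$ uniformly in $(\omega,t)$.
\item[(c)] $F$ is good.
\item[(d)] $F$ has an extension to $\B$ that obeys dominated convergence.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(b) is clear. By interpolation, $B_r(\Theta,\dots,\Theta)$ is a fixed linear combination of the values $F(i\Theta/k)$, $0\le i\le k$. Under (b) it is thus continuous at zero, and so bounded in probability on $\A_1$ by homogeneity. This proves (b)$\Rightarrow$(a).

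Assume (a). By interpolation, homogeneity and polarization, each $B_r$ is bounded in probability on $\A_C^r$. Let $\Theta\in\A_C$ and $\sum_{j\le N}|H^j|\le C$. The difference $F(\Theta+H)-F(\Theta)$ is a fixed linear combination of terms $B(H,\dots,H)$, where $B=B_r(\Theta,\dots,\Theta,\cdot,\dots,\cdot)$ is $s$-linear and $1\le s\le k$.

Take independent random signs $e_{ij}$, write $\EE'$ for the expectation over them, and put $Z:=B(\sum_je_{1j}H^j,\dots,\sum_je_{sj}H^j)$. Orthogonality gives $\EE'[Z^2]\ge\sum_jB(H^j,\dots,H^j)^2$. Khintchine's inequality, applied $s$ times, gives $\EE'[Z^4]\le3^s\,\EE'[Z^2]^2$. By the Paley--Zygmund inequality and Fubini's theorem,
\begin{equation}\label{eq:square}
 \PP\Big[\sum_jB(H^j,\dots,H^j)^2>2K^2\Big]\le4\cdot3^s\sup_{U^i\in\A_C}\PP\big[|B(U^1,\dots,U^s)|>K\big].
\end{equation}
So $Q:=\sum_j|F(\Theta+H^j)-F(\Theta)|^2$ is bounded in probability, uniformly in $N$ and the strategies. Now (c) follows from
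\[
 \frac1N\sum_j\|F(\Theta+H^j)-F(\Theta)\|_0\le\PP[Q>K]+\sqrt{K/N}.\qedhere
\]
\end{proof}

Without impact, $F(\Theta)=-\int_0^T\bar S\cdot\mathrm d\Theta$. After integration by parts, (a) is then the classical requirement that $\bar S$ be a good integrator.

\begin{theorem}\label{thm:smooth}
Let $F\colon\A\to L^0$. Suppose there are linear maps $D_\Theta\colon\A\to L^0$ such that, for every $C$, the set $\{D_\Theta H:\Theta\in\A_C,\ H\in\A_1\}$ is bounded in probability and
\[
 \sup_{\Theta\in\A_C,\ H\in\A_\delta}\|F(\Theta+H)-F(\Theta)-D_\Theta H\|_0=o(\delta)\qquad\text{as }\delta\to0 .
\]
Then $F$ is good.
\end{theorem}

\begin{proof}
Let $\eps>0$, $\Theta\in\A_C$ and $\sum_{j\le N}|H^j|\le C$. For $u\in[0,1]^N$ put $\Theta[u]:=\Theta+\sum_ju_jH^j$ and $\varphi(u):=F(\Theta[u])$. Choose $m$ such that the remainder is at most $\eps/m$ for base points in $\A_{2C}$ and increments in $\A_{C/m}$. Below, $\EE'$ averages over auxiliary randomness.

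Fix $u$ and $a\subset[N]$, and let $v_j:=D_{\Theta[u]}H^j$. Then $\sum_{j\in a}v_j$ is bounded in probability, and by \eqref{eq:square} so is $\sum_jv_j^2$, uniformly in all the data. Let $b$ be a $p$-thinning of $a$, which keeps each element independently with probability $p$. Then
\[
 \EE'\Big[\Big(\sum_{j\in b}v_j\Big)^2\Big]\le p^2\Big(\sum_{j\in a}v_j\Big)^2+p\sum_jv_j^2 .
\]
Hence there is $p>0$, independent of $N,u,a$ and the strategies, such that
\begin{equation}\label{eq:thin}
 \EE'\|\varphi(u+\one_b/m)-\varphi(u)\|_0\le2\eps/m\qquad\text{whenever }u+\one_a/m\in[0,1]^N .
\end{equation}

Let $[N]=a_0\supset a_1\supset\dots\supset a_m$ be successive $p$-thinnings, and put $\xi:=\frac1m\sum_{l=1}^m\one_{a_l}$. Let $\xi^{(j)}$ be $\xi$ with its $j$-th coordinate replaced by $1$. Apply \eqref{eq:thin} $m$ times, starting once from $0$ with the set $[N]$, and once from $\one_{\{j\}}$ with the set $[N]\setminus\{j\}$. This gives
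\[
 \EE'\|\varphi(\xi)-\varphi(0)\|_0\le2\eps,\qquad\EE'\|\varphi(\xi^{(j)})-\varphi(\one_{\{j\}})\|_0\le2\eps .
\]
The law of $\xi^{(j)}$ is that of $\xi$ given $j\in a_m$. The average of these laws over $j$ therefore has density $Z=|a_m|/(Np^m)$ with respect to the law of $\xi$, and $\EE'|Z-1|\le(Np^m)^{-1/2}$. Consequently
\[
 \frac1N\sum_j\|\varphi(\one_{\{j\}})-\varphi(0)\|_0\le2\eps+\EE'\big[Z\,\|\varphi(\xi)-\varphi(0)\|_0\big]\le4\eps+(Np^m)^{-1/2}.
\]
This is at most $5\eps$ for large $N$.
\end{proof}

\section{Application examples}\label{sec:examples}

We first place the model of \cite{BBF19} in our framework. We then obtain stability for a class of models in which no formula for the proceeds is available, and finish with two examples on the limits of the theory.

\subsection{Non-linear cross impact with memory and stochastic liquidity}

Let $X$ be an $\RR^m$-valued semimartingale of fundamental prices and liquidity factors, and let $R$ be continuous, adapted and increasing with $R_0=0$. Let $G\in C^2(\RR^m\times\RR^d)$, let $h\colon\RR^{2d}\to\RR^d$ be Lipschitz, and let $\kappa$ be a finite matrix-valued signed measure on $[0,T]$. Consider
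\begin{equation}\label{eq:example}
 S_t(\Theta)=\nabla_yG(X_t,Y_t),\qquad Y_t=y_0+\Theta_t-\Theta_0-\int_0^th(Y_u,Z_u)\diff R_u ,
\end{equation}
where $Z_t=\int_{[0,t]}\kappa(\mathrm du)(\Theta_{t-u}-\Theta_0)$. The model of \cite{BBF19} has $m=d=1$ and $\kappa=0$. Taking $R_t=t$, $y_0=0$ and $h(y,z)=-z$ gives $Y_t=\int_0^tK(t-u)\diff\Theta_u$, for any absolutely continuous kernel $K$ with $K(0)$ the identity and $K'$ of finite variation.

\begin{proposition}
The model \eqref{eq:example} is good. If $X$ is quasi-left continuous, it satisfies conditions (a)--(e) of Corollary~\ref{cor:skorokhod}.
\end{proposition}

\begin{proof}
For $\Theta\in\A$, It\^o's formula gives, as in \cite{BBF19},
\begin{align}
 F(\Theta)={}&G(X_0,y_0)-G(X_T,Y_T)-\int_0^T\nabla_yG(X,Y)\cdot h(Y,Z)\diff R\notag\\
 &+\int_0^TG_x(X_-,Y)\diff X+\frac12\int_0^TG_{xx}(X_-,Y):\mathrm d[X]^c\label{eq:ito}\\
 &+\sum_{0<t\le T}\big(G(X_t,Y_t)-G(X_{t-},Y_t)-G_x(X_{t-},Y_t)\Delta X_t\big).\notag
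\end{align}
Let $(Y^j,Z^j)$ correspond to $\Theta+H^j$, where $|\Theta|\le C$ and $\sum_{j\le N}|H^j|\le C$. Gronwall's inequality bounds $|Y|+|Z|+\sum_j(|Y^j-Y|+|Z^j-Z|)$ by a finite random variable $\Xi$ that depends on neither $N$ nor the strategies. Let $w$ be a concave modulus of continuity for $G$, $G_x$, $G_{xx}$ and $\nabla_yG\cdot h$ on the ball of radius $\Xi+\sup_t|X_t|$. At each time, the changes of these functions average over $j$ to at most $w(\Xi/N)$, and their squares to at most $w(\Xi)w(\Xi/N)$.

Write $X$ as the sum of a process of finite variation and a locally square-integrable martingale. For the pathwise terms in \eqref{eq:ito}, the average absolute change is then bounded by random variables that do not depend on the strategies and tend to zero as $N\to\infty$. For the jump sum, this uses Taylor's formula and $\sum|\Delta X|^2<\infty$. The same holds for the average of the predictable quadratic variations of the changes in the martingale integral. Lenglart's inequality now gives $\frac1N\sum_j\|F(\Theta+H^j)-F(\Theta)\|_0\to0$, uniformly in the strategies. So the model is good.

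The right-hand side of \eqref{eq:ito} is defined for all $\Theta\in\B$. It obeys dominated convergence, by Gronwall's inequality and dominated convergence for stochastic integrals. It is therefore the extension of Theorem~\ref{thm:main}. Changing $\Theta$ at an interior time $\sigma$ changes $Z$ at countably many times, and so changes $Y$ only at $\sigma$. If $\Delta X_\sigma=0$, this does not affect \eqref{eq:ito}, which gives (a).
\end{proof}

For uniformly bounded strategies, Corollary~\ref{cor:skorokhod} thus recovers \cite[Theorem~3.7]{BBF19} in our setting. Theorems~\ref{thm:main} and~\ref{thm:process} also cover strategies without path regularity, and fundamentals that jump at predictable times.

\subsection{Time-homogeneous impact}

Let $\mathcal I$ be a deterministic, non-anticipative Borel map from continuous paths of finite variation on $[0,T+1]$ to c\`adl\`ag paths. Its cost functional is $c(\theta):=\int_0^{T+1}\mathcal I(\theta)\cdot\mathrm d\theta$. For a path $\theta$ on $[0,T]$ and $s\in[0,1]$, let $E_s\theta(t):=\theta((t-s)^+\wedge T)$ be the path delayed by $s$. We assume that waiting only delays the impact:
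\[
 \mathcal I_{t+s}(E_s\theta)=\mathcal I_t(E_0\theta),\qquad t\le T .
\]

\begin{proposition}\label{prop:homogeneous}
Suppose that $c$ is good as a functional of deterministic strategies on $[0,T+1]$. This holds, for instance, if $c$ is polynomial and bounded on $\{|\theta|\le1\}$. Then its extension satisfies $c(E_0\theta_n)\to c(E_0\theta)$ whenever uniformly bounded Borel paths $\theta_n$ tend to a bounded Borel path $\theta$ in Lebesgue measure and at $0$ and $T$.

If moreover $\bar S$ is a quasi-left continuous semimartingale, then the model $S(\Theta)=\bar S+\mathcal I(E_0\Theta)$ is good and satisfies conditions (a)--(e) of Corollary~\ref{cor:skorokhod}.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} on a one-point probability space gives a clock $\nu$ for $c$. The identity $c(E_s\theta)=c(E_0\theta)$ extends to bounded Borel paths by dominated convergence. Passing to a subsequence, assume that $\theta_n\to\theta$ off a Borel set $B\subset(0,T)$ of Lebesgue measure zero. By Fubini's theorem, $\int_0^1\nu(B+s)\diff s=0$. For some $s$ we thus have $E_s\theta_n\to E_s\theta$ $\nu$-almost everywhere, which proves the first claim.

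The functional $\Theta\mapsto c(E_0\Theta)$ is good, because the number of perturbations that move it by more than $\eps$ is bounded uniformly in $\omega$. By the first claim it satisfies (a). The remaining part of the proceeds is $\Theta_0\cdot\bar S_0-\Theta_T\cdot\bar S_T+\int_0^T\Theta\cdot\mathrm d\bar S$. It is good by Theorem~\ref{thm:poly}, and it satisfies (a) by quasi-left continuity.
\end{proof}

So for time-homogeneous polynomial impact, $M_1$-continuity of terminal proceeds follows from a bound on the costs of bounded positions alone.

\subsection{Limits of the theory}

\begin{example}[Continuity in measure need not be uniform]\label{ex:nonuniform}
Let $d=1$, $T=2$ and $1<t_1<t_2<\dots<3/2$. Let the filtration be generated by independent random signs $\xi_n$, with $\xi_n$ revealed at $t_n$. Let $r_n$ be the Rademacher functions on $[0,1]$, and put $a_n(\Theta):=\int_0^1\Theta_tr_n(t)\diff t$. The linear impact $S_t(\Theta):=\sum_{t_n\le t}\xi_na_n(\Theta)$ has proceeds
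\[
 F(\Theta)=\sum_n\xi_na_n(\Theta)\Theta_{t_n}-\Theta_TS_T(\Theta).
\]
By Bessel's inequality they are bounded in $L^2$ on $\A_1$. So the model is good, and the same formula gives the extension. The proceeds of $r_n\one_{[0,1]}$ and $r_n\one_{[0,1]}+\one_{\{t_n\}}$ differ by $\xi_n$, while $\mu(\Omega\times\{t_n\})\to0$ for every clock $\mu$. Thus, even for linear impact, \eqref{eq:clock} cannot in general be derived from an estimate in terms of $\mu(|\Theta^n-\Theta|)$ and $C$ alone.
\end{example}

\begin{example}[Liquidation values need not be semimartingales]\label{ex:nosemi}
Let $W$ be a Brownian motion. Let $\varphi\in C^1(\RR)$ be Lipschitz with $\varphi(0)=0$, and not a difference of convex functions near $0$. The model $S_t(\Theta)=W_t\,\varphi'(\int_0^tW\diff\Theta)$ has $F(\Theta)=-\varphi(\int_0^TW\diff\Theta)$. This is good, being a Lipschitz function of a good functional. For $\Theta\equiv1$ and $t<T$ we get $\Lambda_t(\Theta,0)=-\varphi(-W_t)$. By \cite{CJPS80}, this is not a semimartingale.
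\end{example}

\appendix
\section{Appendix}

The first lemma passes from perturbations of one base point to chains.

\begin{lemma}\label{lem:ramsey}
For every $N$ there is $M$ with the following property. Let $\eps>0$, and let $\rho$ be a pseudometric on the subsets of $[M]$ such that $\min_{j\le N}\rho(a,a\triangle b_j)\le\eps$ for every $a$ and all disjoint $b_1,\dots,b_N$. Then $\rho([i-1],[i])\le4\eps$ for some $i\in[M]$.
\end{lemma}

\begin{proof}
Suppose not. For $s<u<v$ in $[M]$ and $e\in\{0,1\}$, put $a_e:=[s-e]\cup(u,v]$, with integer intervals. One of the four steps of the path $[s-1],\,a_1,\,[v],\,a_0,\,[s]$ has length greater than $\eps$. Colour the triple by the first such step. If $M$ is large, Ramsey's theorem gives $m_0<\dots<m_{2N}$ all of whose triples have the same colour.

If the long step joins $[s-e]$ and $a_e$, take $s=m_0$ and $(u,v)=(m_{2j-1},m_{2j})$. The $N$ disjoint blocks $(m_{2j-1},m_{2j}]$ violate the hypothesis at $[m_0-e]$. If it joins $[v]$ and $a_e$, take $v=m_{2N}$ and $(s,u)=(m_{2j-2},m_{2j-1})$. The $N$ disjoint blocks $(m_{2j-2}-e,m_{2j-1}]$ violate it at $[m_{2N}]$.
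\end{proof}

Fix a finite set $\Gamma$, endowed with any abelian group structure, and a function $N\colon(0,\infty)\to\NN$. Let $\Sigma$ be a group of maps from a set $I$ to $\Gamma$. We call a pseudometric $\rho\le1$ on $\Sigma$ \emph{$N$-insensitive} if, for every $\eps>0$,
\[
 \min_{j\le N(\eps)}\rho(x,y_j)\le\eps\quad\text{whenever no point lies in more than two of the sets }\{y_j\ne x\}.
\]
Applying Lemma~\ref{lem:ramsey} to $a\mapsto x_0+\sum_{i\in a}(x_i-x_{i-1})$, we obtain for such $\rho$:
\begin{enumerate}
\item[(C)] For each $\eta>0$, there is a bound on the length of chains $x_0,x_1,\dots$ in $\Sigma$ in which all consecutive distances exceed $\eta$ and the value at each point of $I$ changes at most twice.
\end{enumerate}
For finite $I$, $X\subset\Gamma^I$ and $A\subset I$, put
\[
 \nu_X(A):=\max\{\rho(w,y):w\in X,\ y=w\text{ off }A\}.
\]
This set function need not be subadditive. The next lemma provides a replacement, at the price of boundedly many further base points.

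\begin{lemma}\label{lem:union}
For every $\eps>0$ there are $k\in\NN$ and $\delta>0$, depending only on $\Gamma,N,\eps$, with the following property. For every finite $I$, every $N$-insensitive $\rho$ on $\Gamma^I$ and every $x\in\Gamma^I$, there is $X\subset\Gamma^I$ with $|X|\le k$ such that
\[
 \nu_X(A),\ \nu_X(B),\ \nu_X(D)\le\delta\qquad\Longrightarrow\qquad\nu_{\{x\}}(A\cup B\cup D)\le\eps .
\]
\end{lemma}

\begin{proof}
It suffices to treat two sets. Indeed, the case of three follows by applying that result first at $x$, and then, with $\delta$ in place of $\eps$, at each point of the resulting set $X$. Suppose that the statement for two sets fails for some $\eps$.

\emph{Step 1: a limiting counterexample.} Let $J$ be the compact space of sequences
\[
 \big(\xi,(a_i,b_i,\zeta_i)_{i\ge1}\big)\in\Gamma\times(\{0,1\}^2\times\Gamma)^\NN\quad\text{with }\zeta_i=\xi\text{ whenever }a_i=b_i=0 .
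\]
Let $\Sigma_i$ be the finite group of maps $J\to\Gamma$ that depend only on $\xi$ and the first $i$ triples, and let $\Sigma:=\bigcup_i\Sigma_i$. Write $x,z_i\in\Sigma$ for the coordinates $\xi,\zeta_i$, and put $A_i:=\{a_i=1\}$ and $B_i:=\{b_i=1\}$.

For each $n$, take a counterexample $(I,\rho',x')$ for $k=|\Sigma_n|$ and $\delta=1/n$. We build a map $\pi\colon I\to J$ whose first coordinate is $x'$. Suppose that $i\le n$ and that the first $i-1$ triples are defined. They determine $X:=\{w\circ\pi:w\in\Sigma_{i-1}\}$, and $|X|\le k$. So there are sets $A,B$ with $\nu_X(A),\nu_X(B)\le1/n$, and $z$ equal to $x'$ off $A\cup B$, such that $\rho'(x',z)>\eps$. Let the $i$-th triple be $(\one_A,\one_B,z)$. For $i>n$ let it be $(0,0,x')$.

The pseudometrics $\rho_n(w,y):=\rho'(w\circ\pi,y\circ\pi)$ on the countable set $\Sigma$ are $N$-insensitive. A subsequence converges pointwise to an $N$-insensitive $\rho$. It satisfies $\rho(x,z_i)\ge\eps$ for all $i$, and
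\begin{equation}\label{eq:null}
 \rho(w,y)=0\quad\text{if }w\in\Sigma_{i-1}\text{ and either }\{y\ne w\}\subset A_i\text{ or }\{y\ne w\}\subset B_i .
\end{equation}

\emph{Step 2: resetting on open sets.} Fix $w\in\Sigma$. For clopen $S\subset J$, let $f_w(S)\in\Sigma$ be equal to $x$ on $S$ and to $w$ elsewhere. We regard it as a point of the metric completion of $(\Sigma,\rho)$. For open $U$, the net $f_w(S)$ indexed by the clopen sets $S\subset U$ is Cauchy, by (C). Call its limit $f_w(U)$. If open sets $U_n$ increase to $U$, then every clopen subset of $U$ lies in some $U_n$, by compactness. Hence $f_w(U_n)\to f_w(U)$.

We claim that if each of $(P_m)$ and $(Q_n)$ is an increasing or a decreasing sequence of open sets, then
\begin{equation}\label{eq:double}
 \lim_{m,n\to\infty}f_w(P_m\cup Q_n)\quad\text{exists as a double limit.}
\end{equation}
Otherwise there are $\eta>0$ and increasing sequences $(m_i)$, $(n_i)$ along which all consecutive distances exceed $\eta$. For an open set $U$, let $U^{(l)}$ be the union of the cylinders of level $l$ contained in $U$. Given $M$, for large $l$ the first $M$ elements $f_w(P_{m_i}^{(l)}\cup Q_{n_i}^{(l)})\in\Sigma$ still have consecutive distances above $\eta$. Along this chain, the value at each point changes at most twice. This contradicts (C).

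\emph{Step 3: the tails are negligible.} Write $A_{m,n}:=A_m\cup\dots\cup A_n$, and similarly $B_{m,n}$. Put $U_m:=\bigcup_{i\ge m}A_i$ and $V_m:=\bigcup_{i\ge m}B_i$. Let $m$ be so large that $w\in\Sigma_{m-1}$. Resetting on one set after another, in order of the indices, we get from \eqref{eq:null}
\[
 f_w(A_{m,n}\cup B_{m',n'})=w\quad\text{in the completion, for }m\le n<m'\le n' .
\]
Letting $n'\to\infty$ gives $f_w(A_{m,n}\cup V_{m'})=w$ for $m'>n$. By \eqref{eq:double}, the double limit in $(n,m')$ is therefore $w$. We may compute it by letting $n\to\infty$ first, which gives $\lim_{m'}f_w(U_m\cup V_{m'})=w$. This holds for all large $m$, so by \eqref{eq:double} the double limit in $(m,m')$ is $w$ as well. In particular,
\begin{equation}\label{eq:tail}
 f_w(U_m\cup V_m)\to w\qquad\text{for every }w\in\Sigma .
\end{equation}

\emph{Step 4: contradiction.} Let $N':=N(\eps/2)$. By \eqref{eq:tail}, we can choose $i_1<\dots<i_{N'+1}$ such that $f_{z_{i_j}}(U_{i_{j+1}}\cup V_{i_{j+1}})$ is at distance less than $\eps/2$ from $z_{i_j}$, for each $j\le N'$. For large $n$ the same holds for
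\[
 y_j:=f_{z_{i_j}}(A_{i_{j+1},n}\cup B_{i_{j+1},n}),
\]
so $\rho(x,y_j)>\eps/2$. But $\{y_j\ne x\}$ is contained in $A_{i_j}\cup B_{i_j}$, and it is disjoint from $A_{i_l}\cup B_{i_l}$ for $l>j$. These $N'$ sets are thus pairwise disjoint, which contradicts insensitivity.
\end{proof}

With Lemma~\ref{lem:union} in place of subadditivity, the argument of Kalton and Roberts \cite{KR83} applies. We give it in full.

\begin{theorem}\label{thm:finite}
For every $\eps>0$ there is $\gamma>0$, depending only on $\Gamma,N,\eps$, with the following property. Let $I$ be finite, let $\rho$ be $N$-insensitive on $\Gamma^I$, and let $x,y_1,\dots,y_n\in\Gamma^I$. If each point of $I$ lies in at most $\gamma n$ of the sets $\{y_i\ne x\}$, then $\rho(x,y_i)\le\eps$ for some $i$.
\end{theorem}

\begin{proof}
Take $k$, $\delta$ and $X$ from Lemma~\ref{lem:union}. Put $r:=kN(\delta)$ and $\gamma:=1/(3e^2r^2)$. Repeating each $y_i$ $r$ times, we may assume that $n=rp$ with $p\in\NN$.

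Give each $i\in[n]$ three independent, uniformly distributed neighbours in $[p]$. The probability that, for some $s\le\gamma n$, some set of $s$ indices has fewer than $s$ neighbours is at most
\[
 \sum_{1\le s\le\gamma n}\binom ns\binom ps\Big(\frac sp\Big)^{3s}\le\sum_{1\le s\le\gamma n}\Big(\frac{e^2rs}p\Big)^s\le\sum_{s\ge1}3^{-s}<1 .
\]
Fix a choice of neighbours for which this does not happen. By Hall's theorem, for each $t\in I$ there is an injection $m_t$ of $\{i:y_i(t)\ne x(t)\}$ into $[p]$ that sends each $i$ to one of its neighbours. Put
\[
 B_{ij}:=\{t\in I:y_i(t)\ne x(t),\ m_t(i)=j\}.
\]
For fixed $j$ these sets are disjoint. By insensitivity at each point of $X$, fewer than $kN(\delta)=r$ of them satisfy $\nu_X(B_{ij})>\delta$. In total there are fewer than $rp=n$ such pairs $(i,j)$, so some $i$ occurs in none of them. For this $i$, the set $\{y_i\ne x\}$ is the union of at most three sets $B_{ij}$, and Lemma~\ref{lem:union} gives $\rho(x,y_i)\le\eps$.
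\end{proof}

\end{document}
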